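\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pay}{\mathsf{pay}}
\newcommand{\audit}{\mathsf{audit}}

\title{So Long Sucker with a Limited Number of Piles:\\ Three-Player Endgames Are PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\emph{So Long Sucker} is a four-player board game in which colored chips are stacked in piles and the players are eliminated one at a time. De Carufel and Jerade studied it with $c$ chips per player and $k$ piles. They showed that a short formula in the chip counts names the winner once two players and two colors are left, and they raised the three-player case as a further problem.

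We prove that, with three players left, deciding whether a given player has a winning strategy is PSPACE-complete. Here $k$ is part of the input, the game state is listed chip by chip, and chips of the eliminated player may remain in play. Deciding whether a given player can lose in a Nash equilibrium of such an endgame, with win-or-lose payoffs, is also PSPACE-complete. The hard states can be reached from the starting position by legal play. They have no empty pile, so the hardness result does not cover the game with an unlimited number of piles.
\end{abstract}

\section{Three-Player So Long Sucker: An Introduction}
\label{sec:intro}

The game \emph{So Long Sucker} (SLS) was published in 1964 by Hausner, Nash, Shapley and Shubik~\cite{HNSS}. Four players stack colored chips, capture piles and hand the move to one another until a single player is left. Its inventors present it as a game that ``has little structure and depends almost completely on the bargaining ability and the persuasiveness of the players''. Sharan and Adak~\cite{SA} have proposed it as a benchmark for multi-agent reinforcement learning.

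The mathematical study of SLS began with Jerade~\cite{Jerade} and De Carufel and Jerade~\cite{DCJ}. They treat the number of chips and the number of piles as parameters, and they solve every endgame with two players and two colors. The winner is found by comparing two sums of chip counts, and one greedy strategy is always optimal. Their paper closes with a program: allow the chips of eliminated players, then go on to three players, and describe the Nash equilibria. They expect that three players may call for other methods. We show that, unless $\mathrm{P}=\mathrm{PSPACE}$, no criterion that can be evaluated in polynomial time decides the three-player endgames of their model.

Hardness proofs for board games usually draw a graph or a circuit on the board. For games without a board one can use many players and card values, as Weed~\cite{Weed} does for War. SLS offers neither resource. It has four colors, any chip can go on any pile, and a pile matters only through its four chip counts and the order of the highest chips of each color. Another approach starts from a game in which the players pick numbers in order to hit or miss a target sum. Examples are the partition game that Wolfe~\cite{Wolfe} used for Go endgames, and the subset-sum game of Fearnley and Jurdzi\'nski~\cite{FJ}. In those games the choices come in a prescribed order, and dynamic programming solves them when the numbers are written in unary. A pile of chips represents a number in unary, so they cannot be used directly either.

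Our proof has three parts. First, we show that the value of an eliminated player's chips is not linear when the number of piles is limited. A two-player endgame can therefore test whether a sum lies in a given interval. Second, we give a game of sums that is PSPACE-hard even in unary. It adapts the state checks that Niskanen, Potapov and Reichert~\cite{NPR} used for robot games, and it stores a truth assignment in the set of numbers that have been used up. Third, we build a board on which two players must play this game of sums while the third waits to collect the piles they choose. The basic tactic of capturing one's own piles and then covering the opponent's pile comes from~\cite{DCJ}. The only result we use without proof is the PSPACE-completeness of quantified Boolean formulas~\cite{SM}.

Sections~\ref{sec:setup} and~\ref{sec:rules} recall the game. Section~\ref{sec:endgame} collects some basic facts and states the main theorem, which is proved in Sections~\ref{sec:two} to~\ref{sec:final}.

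\subsection{Setup}
\label{sec:setup}

We follow the model and the vocabulary of~\cite{DCJ}. The players are Blue, Red, Green and Yellow, with colors $b$, $r$, $g$ and $y$. Each starts with $c$ chips of their own color. The board has $k$ \emph{piles}, all empty at first, and any player may be chosen to start. A chip in a player's hand is a \emph{guard} if it has that player's color, and a \emph{prisoner} otherwise. A \emph{discarded} chip leaves the game.

An \emph{$x$-pile} is a pile whose top chip has color $x$. It is an \emph{$x$-singleton} if it has one chip, and it is \emph{long} if it has more. We list the chips of a pile from bottom to top.

\subsection{The Rules of the Game}
\label{sec:rules}

\paragraph{Turn.} The \emph{active} player places one chip from their hand on any pile. An active player who has no chip, and receives none, is eliminated. The move then returns to the player who gave it to them. The last player in the game wins.

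\paragraph{Capture Rule.} When an $x$ chip is placed on an $x$-pile, the pile is emptied. If the player of color $x$ is in the game, they \emph{capture} the pile: they discard one of its chips, take the others and become active. If that player is eliminated, all chips of the pile are discarded, and the move passes to whoever gave that player their last move. This last step is repeated if it leads to another eliminated player.

\paragraph{Next Player Rule.} After any other placement, only the colors of players still in the game are considered. If some of these colors are missing from the played pile, the active player gives the move to a player whose color is missing. Otherwise, the move goes to the player whose highest chip in that pile lies lowest.

\paragraph{Prisoners and Deals.} Any player, active or not, may discard prisoners or donate them to players still in the game. Guards cannot be discarded or donated from a hand. Deals are allowed but are not binding.

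\paragraph{Remarks.}
\begin{itemize}
\item To keep a prisoner from being passed around forever, we need a protocol. Before each placement or elimination, the players are called on in a fixed order, a fixed positive number of times each. A player who is called on may donate and discard any prisoners. The order and the number of calls do not affect the proofs.
\item In~\cite{SA}, when a pile is emptied by the color of an eliminated player, the move stays with the player who placed the chip. Our results hold for that rule as well.
\item The rules occasionally fail to name a next player, for instance when a player gives the move to themselves and is eliminated. Any fixed order of priority may be used in such cases.
\end{itemize}

\subsubsection{Example}
\label{sec:example}

Suppose that Yellow is eliminated, Green has no chips and Red has no prisoners. Blue is active with two guards, and places one on an $r$-pile. The move goes to Green, who is eliminated, and so it returns to Blue. Blue captures the pile with the second guard. Red has had no chance to intervene, however many guards Red holds. Our construction uses this maneuver to pass from three players to two.

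\section{Endgame Situations with Three Players and Four Colors}
\label{sec:endgame}

A \emph{game state} lists the $k$ piles and the hands chip by chip. It also records which players remain, who is active, and who gave the last move to the active player and to each eliminated player. A \emph{winning strategy} for a player is one that wins whatever all the other players do. Deals have no bearing on this notion. A \emph{round} is a maximal sequence of consecutive turns of one player.

\begin{lemma}[Next Player]
\label{lem:next}
Suppose that a chip is placed and the played pile is not emptied. Read the pile from the top, skipping the chips of eliminated players.
\begin{enumerate}
\item If three players remain and at least two colors are met, then the next player is the one whose color is not among the first two distinct colors met.
\item If two players remain and some color is met, then the next player is the one whose color is not met first. If no color is met, the active player chooses.
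\end{enumerate}
\end{lemma}

\begin{proof}
The color of the player named is either the only missing color, or the color whose highest chip lies lowest. If no color is met, then all colors are missing.
\end{proof}

\begin{lemma}[Length of a Game]
\label{lem:length}
From a state with $C$ chips, at most $C(C+1)$ chips are placed before the game ends. Deciding whether a given player has a winning strategy is in PSPACE.
\end{lemma}

\begin{proof}
Emptying a pile discards a chip, so it happens at most $C$ times. Between two such events no chip returns to a hand, so at most $C$ chips are placed. The game tree therefore has polynomial depth, and a depth-first search evaluates it in polynomial space.
\end{proof}

In particular, a player who is never eliminated wins. In the states that we analyze, Yellow is eliminated and received their last move from Red. Under either version of the Capture Rule, this has the following consequence.
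\begin{equation}
\text{If Red places a $y$ chip on a $y$-pile, then the pile is discarded and Red moves again.}
\tag{$\star$}\label{star}
\end{equation}
We never assume anything about who moves after a pile is discarded in any other way.

Section~\ref{sec:two} gives sufficient conditions for each player to win once only Blue and Red remain. Section~\ref{sec:sums} introduces the game of sums, and Section~\ref{sec:three} turns it into a three-player board. Together they give the following theorem.

\begin{framed}
\noindent Given a game state of SLS with $k$ piles, three remaining players and chips of up to four colors, where $k$ is part of the input, it is PSPACE-complete to decide whether Blue has a winning strategy. The problem is PSPACE-hard even on states that can be reached from a starting position.
\end{framed}

\section{Boards with Two Players Left}
\label{sec:two}

Throughout this section, only Blue and Red remain and \eqref{star} holds. We first describe states that Red wins (Proposition~\ref{prop:race-red}), and then states that Blue wins (Proposition~\ref{prop:race-blue}).

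Both results rest on the following count. Each guard that Blue places threatens a capture. Red can answer with one guard, or with two yellow chips: one to cover the threat and one to pass the move. Passing the move with a yellow chip needs a suitable pile. When these run out, Red must spend a third yellow chip to clear one. With $q$ guards, $u$ yellow chips and $e$ suitable piles, Red can hold out for about
\[
q+\min\left\{\frac u2,\ \frac{u+e/2}{3}\right\}
\]
rounds. The two terms of this minimum will become the two ends of an interval.

\subsection{States That Red Wins}

Call a pile \emph{usable} if it is empty or an $r$-pile.

\begin{prop}
\label{prop:race-red}
Suppose that Red is active, and that the board has at least one empty pile, at most one $b$-pile, and $e$ usable piles. Suppose that Red has $q$ guards and $u$ yellow chips, and that Blue has $n$ guards and no green or yellow chips. If
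\[
2(n+1-q)\le u \qquad\text{and}\qquad 3(n+1-q)\le u+e/2,
\]
then Red has a winning strategy.
\end{prop}

\begin{proof}
Red will never donate, never place a blue chip, and never end a round with a $b$-pile on the board. Hence Blue never gains a chip. By Lemma~\ref{lem:next}, a round of Blue starts with any number of red chips placed on piles other than $r$-piles. These do not decrease the number of usable piles. Unless Blue is eliminated, the round then ends with (a) a red chip on an $r$-pile, or (b) a guard.

After (a), Red takes a red chip from the captured pile and places it on the pile just emptied. This returns the move to Blue at no cost, and the pile remains usable.

Call Red's first round, and each round that follows (b), a \emph{main round}. There are at most $n+1$ main rounds, and each one after the first starts with exactly one $b$-pile. Let $T=\max\{0,n+1-q\}$. In each of the first $T$ main rounds, Red plays as follows.
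\begin{enumerate}
\item If there is a $b$-pile, Red places a yellow chip on it. Red moves again by Lemma~\ref{lem:next}.
\item If no pile is usable, which cannot happen in the first main round, Red places a second yellow chip on that pile. The pile is emptied, and Red moves again by~\eqref{star}.
\item Red places a yellow chip on a usable pile and gives the move to Blue.
\end{enumerate}
There are at most $q$ further main rounds. In each of them, Red places a guard on the $b$-pile. If it is the first round and there is no $b$-pile, Red uses an empty pile instead.

It remains to count the yellow chips. Step~3 and move~(b) each remove at most one usable pile. So, for $i\le T$, the $i$th main round starts with at least $e-2(i-1)$ usable piles, and Step~2 is skipped whenever $i\le\lceil e/2\rceil$. Red therefore needs at most $2T+\max\{0,T-e/2\}\le u$ yellow chips, and is never eliminated.
\end{proof}

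\subsection{States That Blue Wins}

Red's \emph{stock} consists of the chips in Red's hand and the chips in long $r$-piles. A pile is \emph{blocked} if it is a $y$-pile or a long $b$-pile, and \emph{free} otherwise.

\begin{prop}
\label{prop:race-blue}
Suppose that Red is active, and that the board has a long $b$-pile and $f$ free piles. Suppose that the stock has $q$ red, $u$ yellow and $v$ green chips. Suppose that Blue has $n$ guards, and at least as many red prisoners as there are non-red chips in the stock. If
\[
2(n-q)>u+4v \qquad\text{or}\qquad 3(n-q)>u+4v+\lceil f/2\rceil,
\]
then Blue has a winning strategy.
\end{prop}

For $\lambda\in\{2,3\}$, let
\begin{equation}
\label{eq:phi}
\Phi_\lambda=\lambda(n-q)-u-4v-(\lambda-2)\lceil f/2\rceil .
\end{equation}
We fix $\lambda$ such that $\Phi_\lambda>0$. We show that after one round of each player, $\Phi_\lambda$ has not decreased and the other hypotheses hold again.

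\begin{proof}
In every capture, Blue discards a non-blue chip if there is one. Blue plays each round as follows.
\begin{enumerate}
\item Blue captures all long $b$-piles.
\item If Red's last chip was red, Blue places a guard on it. Otherwise, Blue picks a free pile, or any pile if none is free. If this pile is empty or a $b$-singleton, Blue first places a red prisoner on it and moves again. Blue then places a guard on it.
\end{enumerate}
Step~2 creates a long $b$-pile and gives the move to Red. Since $\Phi_\lambda>0$ implies $n\ge1$, and Blue loses no guard during Red's round or in Step~1, Blue has a guard whenever one is needed.

Donations and discards by Red cannot decrease $\Phi_\lambda$. Table~\ref{tab:moves} lists all of Red's placements.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|l|c|c|}
\hline
row & chip & placed on & $\Phi_\lambda$ grows by at least & next player\\ \hline\hline
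1 & $r$ & an $r$-pile & $0$ & Red\\
2 & $b$ & a pile other than a $b$-pile & $0$ & Red\\
3 & $y$ & a $y$-pile & $0$ & Red\\
4 & $y$ & a $b$-pile & $1$ & Red\\
5 & $y$ & an empty pile, an $r$-pile or a $g$-pile & $1$ & Red or Blue\\
6 & $g$ & any pile & $3$ & Red or Blue\\
7 & $b$ & a $b$-pile & $\lambda$ & Blue\\
8 & $r$ & a pile other than an $r$-pile & $\lambda$ & Blue\\ \hline
\end{tabular}
\caption{Red's placements.\label{tab:moves}}
\end{table}

The last column follows from the Capture Rule, Lemma~\ref{lem:next} and~\eqref{star}. To check the gains, we treat the pile played in row~8 as blocked and outside the stock, since Blue covers it before Red moves again. Then no row adds to the stock. In particular, in row~1, capturing a long $r$-pile only moves and discards chips of the stock, and capturing an $r$-singleton leaves Red's hand unchanged. Moreover, $f$ can grow only in rows~3, 6 and~7, and only by one, which costs at most $1$ in~\eqref{eq:phi}. Now $u$ decreases in rows~3 to~5, $v$ decreases in row~6, and $q$ decreases in row~8. In row~7, if the pile was a singleton, then Blue gains a guard and $f$ is unchanged. If it was long, then Blue gains at least two guards. This proves the table.

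Consider Blue's round. Each capture in Step~1 gains at least one guard and frees one pile, so it increases $\Phi_\lambda$. Step~2 increases neither the stock nor $f$, so it costs at most $\lambda$. If Red's round ended with row~6, 7 or~8, that placement pays for Step~2.

Otherwise, Red's round ended with row~5, which blocks a free pile. Let $f_0\ge1$ be the number of free piles just before that placement, and let $j$ be the number of captures in Step~1. Step~2 blocks a free pile if there is one. So Blue's round ends with $f_1=\max\{f_0+j-2,0\}$ free piles, and $\lceil f_1/2\rceil\le\lceil f_0/2\rceil+j-1$. Over Red's last placement and Blue's round, $\Phi_\lambda$ therefore grows by at least
\[
1+\lambda(j-1)-(\lambda-2)(j-1)=2j-1 .
\]
This suffices if $j\ge1$. If $j=0$, then earlier in the round Red placed a chip on the long $b$-pile with which the round started. The first such chip did not end the round, so it falls under row~4 or~6, and it supplies the missing $1$.

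Finally, Blue spends a red prisoner only after Red has ended a round with a non-red chip, and that chip has left the stock. So Blue still has enough red prisoners. By induction, Blue is never eliminated.
\end{proof}

\section{A Game of Sums}
\label{sec:sums}

\begin{definition}
An instance of \textsc{Balance} consists of an integer $m\ge1$, a non-empty finite set $A$ of integers, a list $B$ of at least $2m+1$ integers, and an integer $t$, all written in unary. In each of $m$ steps, \emph{Spoiler} names an element of $A$, with repetitions allowed, and then \emph{Balancer} takes an entry of $B$ that has not been taken before. Balancer wins if the $2m$ numbers add up to $t$. Otherwise, Spoiler wins.
\end{definition}

Let $\varphi=Q_1x_1\cdots Q_\nu x_\nu\,\psi$ be a quantified Boolean formula, where $\nu\ge1$ and $\psi$ is in conjunctive normal form with at least one clause. Deciding whether $\varphi$ is true is PSPACE-complete~\cite{SM}. We build from $\varphi$ an instance of \textsc{Balance} with vectors in $\mathbb Z^4$ in place of integers, and we convert the vectors to integers at the end.

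Number the literals $1,\dots,2\nu$. The \emph{request game} has $\nu+1$ stages. In each stage, Spoiler names a \emph{request} of that stage, which is a set of literals. Balancer must take from it a literal that has not been taken before, and loses if there is none. For $i\le\nu$, the only request of stage $i$ is $\{x_i,\neg x_i\}$ if $x_i$ is existential. The requests are $\{x_i\}$ and $\{\neg x_i\}$ if $x_i$ is universal. The requests of stage $\nu+1$ are the clauses. Reading the literals taken in the first $\nu$ stages as the false ones, we see that Balancer wins the request game if and only if $\varphi$ is true.

The \emph{letters} are the requests, each marked with its stage, and two further symbols $\pay$ and $\audit$. We identify them with the integers $1,\dots,\alpha$. Let $m=2\nu+3$, and call $0,\dots,m-1$ the \emph{times}. The requests of stage $i$ are \emph{due} at time $2i-2$, and $\pay$ is due at every odd time. No letter is due at time $m-1$, and $\audit$ is never due.

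Spoiler's vectors are $(w,0,0,0)$, one for each letter $w$. The target is $(0,1,0,0)$. Balancer's list consists of the following vectors:
\begin{itemize}
\item a \emph{choice vector} $(-w,0,1,\ell)$ for each request $w$ and each literal $\ell$ in it;
\item a single \emph{literal vector} $(-\pay,0,1,-\ell)$ for each literal $\ell$;
\item an \emph{exit vector} $(-w,1,-\tau,-\ell)$ for each time $\tau$ and each letter $w$ that is not due at time $\tau$, where $\ell=0$ if $\tau$ is even, and $\ell$ ranges over all literals if $\tau$ is odd;
\item $m$ copies of the \emph{idle vector} $(-w,0,0,0)$ for each letter $w$.
\end{itemize}
Since $\alpha\ge3$, the list has at least $2m+1$ entries.

\begin{prop}
\label{prop:true}
If $\varphi$ is true, then Balancer has a winning strategy.
\end{prop}

\begin{proof}
As long as the letter named after $\tau$ steps is due at time $\tau$, Balancer follows a winning strategy for the request game. Balancer answers a request with the choice vector of the literal that this strategy takes, and answers the following $\pay$ with the vector of that literal. No vector is needed twice. After $\tau$ steps, the total is $(0,0,\tau,\ell)$, where $\ell=0$ if $\tau$ is even, and $\ell$ is a literal if $\tau$ is odd.

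At the latest when $\tau=m-1$, Spoiler names a letter $w$ that is not due. Balancer answers with $(-w,1,-\tau,-\ell)$, which brings the total to the target, and keeps it there with idle vectors.
\end{proof}

\begin{prop}
\label{prop:false}
If $\varphi$ is false, then Spoiler has a winning strategy.
\end{prop}

\begin{proof}
If the first coordinate of the total is positive after some step, Spoiler names the letter $\alpha$ from then on, and it remains positive. If it is negative, Spoiler names the letter $1$, and it remains negative. We may therefore assume that Balancer always answers a letter $w$ with a vector whose first coordinate is $-w$. In particular, $\audit$ is answered only with exit vectors and idle vectors.

Spoiler follows a winning strategy for the request game and maintains the following invariant. The total is $(0,0,\tau,\ell)$. The first $\lfloor\tau/2\rfloor$ stages are complete, and the literal vectors used are those of the literals taken in these stages. If $\tau$ is even, then $\ell=0$. If $\tau$ is odd, then the next request has been named and contains $\ell$. Balancer cannot complete all $\nu+1$ stages, so $\tau\le2\nu+1$.

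Spoiler names the next request if $\tau$ is even, and $\pay$ if $\tau$ is odd. This letter is due at time $\tau$. An idle vector changes nothing. A choice vector, or the vector of the literal $\ell$, preserves the invariant with $\tau+1$ in place of $\tau$. There are two other answers, and after either of them Spoiler names $\audit$ until the end.
\begin{enumerate}
\item Balancer takes the vector of a literal $\ell'\ne\ell$. The total becomes $(0,0,\tau+1,\ell-\ell')$, with $\tau+1$ even. To correct the second and third coordinates, Balancer must use exactly one exit vector, and it must be the one for time $\tau+1$. Its last coordinate is $0$, so the last coordinate of the total remains non-zero.
\item Balancer takes an exit vector. It belongs to a time $\tau'\ne\tau$, because the letter named is due at time $\tau$. The total now has second coordinate $1$ and third coordinate $\tau-\tau'\ne0$. Only another exit vector can change the third coordinate, and it makes the second one too large.
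\end{enumerate}
If neither answer ever occurs, then the second coordinate is $0$ at the end. Spoiler wins in all cases.
\end{proof}

\begin{theorem}
\label{thm:balance}
Deciding whether Spoiler has a winning strategy in \textsc{Balance} is PSPACE-hard.
\end{theorem}

\begin{proof}
All coordinates above have absolute value at most $\alpha+m$. Let $\beta=2m(\alpha+m)+2$, and replace each vector $(z_0,z_1,z_2,z_3)$ with $\sum_i z_i\beta^i$. The difference between a sum of $2m$ vectors and the target has coordinates of absolute value less than $\beta$. So it is mapped to $0$ only if it is the zero vector. The resulting integers are polynomially bounded, and can be written in unary in polynomial time. The theorem follows from Propositions~\ref{prop:true} and~\ref{prop:false}, since PSPACE is closed under complement.
\end{proof}

\section{Boards with Three Players Left}
\label{sec:three}

Fix an instance $(m,A,B,t)$ of \textsc{Balance}. We define a game state $\Gamma$ in which Blue plays the part of Spoiler and Green plays the part of Balancer. We show that Blue wins if Spoiler does (Proposition~\ref{prop:blue}), that Red and Green can make Red win if Balancer wins (Proposition~\ref{prop:red}), and that $\Gamma$ occurs in legal play (Proposition~\ref{prop:reach}).

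\subsection{The Board}

Let $Z$ be one more than the largest absolute value among $t$ and the numbers in $A$ and $B$. Set
\begin{gather*}
J=2m+1,\qquad p=J|A|+|B|,\qquad M=16p,\qquad K=(J+2)MZ,\\
s^-=t+\min A,\qquad s^+=t+\max A,\\
D=mK+\frac M2\Big(9JZ+s^--\frac12\Big),\qquad E=M\Big(5JZ+3s^-+2s^+-\frac12\Big).
\end{gather*}
Since $J\ge3$ and $|s^\pm|<2Z$, both $D$ and $E$ are positive integers. Also, $p\ge4m+2$.

\begin{definition}
A \emph{light pile with label $z$}, where $|z|<Z$, has $2M(Z-z)$ red chips and $5M(Z+z)$ yellow chips. A \emph{heavy pile with label $z$} has $K$ more red chips. In both cases, we set one red and one yellow chip aside, stack the others in any order with a blue chip on top of each, and finish with the red chip and then the yellow chip.
\end{definition}

Light and heavy piles are called \emph{number piles}. Each of them ends with $b,r,y$ and has no green chip. A number pile is \emph{sealed} as long as no chip has been placed on it.

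\begin{definition}[The state $\Gamma$]
The board has $k=p+2+E$ piles:
\begin{itemize}
\item $J$ light piles with label $a$ for each $a\in A$, and one heavy pile with label $z$ for each entry $z$ of $B$;
\item two \emph{vaults} $(b,r,b,r,\dots,b,r)$, each with $N$ blue and $N$ red chips;
\item $E$ $r$-singletons.
\end{itemize}
Here $W$ is the total number of chips in the number piles, $R=10W$, and $N=R+D$. Blue has two guards and $J$ red prisoners, Green has $m+1$ guards, and Red has $R$ guards. Blue is active. Yellow is eliminated and received their last move from Red.
\end{definition}

All these quantities are polynomially bounded in the size of the instance, so $\Gamma$ can be written down in polynomial time. Note that $W\ge3p>3m+4$.

In the intended play, Blue and Green take turns unsealing number piles, which become $r$-piles, while Red never gets the move. When Green runs out of chips, Blue captures one vault as in Section~\ref{sec:example} and covers the other. Red then captures the chosen piles, and Section~\ref{sec:two} determines the winner.

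Let $O$ be a set of number piles. Let $\rho(O)$ and $\eta(O)$ be the numbers of red and yellow chips that they contain in $\Gamma$, and set
\[
F_2(O)=2\rho(O)+\eta(O)-2D,\qquad F_3(O)=3\rho(O)+\eta(O)+E/2-3D .
\]

\begin{lemma}
\label{lem:window}
Let $O$ consist of $j\le J$ number piles, of which $h$ are heavy, and let $s$ be the sum of their labels.
\begin{enumerate}
\item Suppose that $j=J$. If $h>m$, or if $h=m$ and $s\in[s^-,s^+]$, then $F_2(O)$ and $F_3(O)$ are both at least $M/2$.
\item If $h<m$, or if $h=m$ and $s\notin[s^-,s^+]$, then $F_2(O)$ or $F_3(O)$ is at most $-M/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rho(O)=2M(jZ-s)+hK$ and $\eta(O)=5M(jZ+s)$. Substituting gives
\begin{align*}
F_2(O)&=M\big(s-s^-+\tfrac12\big)+2(h-m)K-9MZ(J-j),\\
F_3(O)&=M\big(s^+-s+\tfrac12\big)+3(h-m)K-11MZ(J-j).
\end{align*}
The claims for $h=m$ follow because $s$ is an integer. The claims for $h\ne m$ follow because $M|s-s^\pm|\le K$ and $M\le K$.
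\end{proof}

\subsection{A Winning Strategy for Blue}

\begin{prop}
\label{prop:blue}
If Spoiler has a winning strategy, then Blue has a winning strategy from $\Gamma$.
\end{prop}

\begin{proof}
Blue never donates. In each of the first $m+1$ rounds, Blue places a red chip on the $g$-pile, if there is one, and then a red chip on a sealed light pile. By Lemma~\ref{lem:next}, the first placement keeps the move and the second gives it to Green.

At each of Green's turns, every pile is sealed or an $r$-pile. Wherever Green places a guard, the first two colors met are $g$ and $r$, so the move goes to Blue. Red and Green have no prisoners, so they can neither donate nor discard. Hence Blue and Green alternate until Green has placed all $m+1$ guards. Blue uses exactly $J$ red chips.

Blue chooses the labels as follows. As long as each of Green's guards has gone on a sealed heavy pile, Blue reads the labels of these piles as Balancer's moves and follows Spoiler's winning strategy. If this lasts for $m$ steps, the $2m$ labels have a sum $s_0\ne t$. Blue then chooses the label $\min A$ if $s_0<t$, and $\max A$ if $s_0>t$. If Green plays in any other way, Blue chooses arbitrary labels from then on. At most $2m$ piles have been played on before any of these choices, so a sealed light pile with the desired label exists.

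Let $O$ be the set of number piles unsealed by Blue or by Green's first $m$ guards. It has at most $J$ piles, of which at most $m$ are heavy. If exactly $m$ are heavy, then each of those $m$ guards went on a sealed heavy pile, so the sum of the labels lies outside $[s^-,s^+]$. By Lemma~\ref{lem:window},
\begin{equation}
\label{eq:deficit}
\min\{F_2(O),F_3(O)\}\le-M/2=-8p .
\end{equation}

After Green's last guard there is only one $g$-pile, so at least one vault is an $r$-pile. Blue places a guard on it. Green gets the move and is eliminated. Blue captures the vault with the second guard and discards a red chip. Blue then places a guard on the other vault, which becomes a long $b$-pile. Now Red is active, and Blue has $n=N+1$ guards and at least $N-1$ red prisoners.

We check the hypotheses of Proposition~\ref{prop:race-blue}. Each long $r$-pile belongs to $O$, or is one of at most $m$ former $r$-singletons on which Green has played. At most $J$ red chips and $m$ green chips have been added to these piles. Therefore
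\[
q\le R+\rho(O)+3m+1,\qquad u\le\eta(O),\qquad v\le m,\qquad f\le p+2+E,
\]
and the stock has at most $W+m\le N-1$ non-red chips. Since $N-R=D$, we get from~\eqref{eq:phi} that
\[
\Phi_2\ge-F_2(O)-10m\qquad\text{and}\qquad \Phi_3\ge-F_3(O)-13m-\frac{p+3}{2}.
\]
As $p\ge4m+2$, one of these is positive by~\eqref{eq:deficit}. So Blue wins by Proposition~\ref{prop:race-blue}.
\end{proof}

\subsection{A Winning Strategy for Red and Green}

The next lemma deals with the plays in which Blue does not get a vault. In these plays, Red's guards outlast all the chips of the other players.

\begin{lemma}
\label{lem:outlast}
Consider a state reached from $\Gamma$ in which Blue and Red are in the game and the following hold.
\begin{enumerate}
\item[(i)] Red has at least $9W$ guards, and Blue and Green together hold at most $2W$ chips.
\item[(ii)] There is no $b$-pile, or Blue has no guard.
\item[(iii)] If Green is in the game, then all prisoners of Blue and Green are red, and Blue has at most two guards. If Green is in the game and Blue has exactly two guards, then no pile has more than $2W$ chips.
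\end{enumerate}
Then Red and Green have a joint strategy that makes Red win.
\end{lemma}

\begin{proof}
Red and Green never donate. When active, Red places a guard and Green places any chip. They play on a $b$-pile if there is one, and otherwise on a pile that is not a $g$-pile. Such a pile exists because there are at most $m+1<k$ green chips. We follow the play for as long as Red has a guard, and we show that this is until the end.

Neither Red nor Green ever plays on a $g$-pile. So Green can capture only if Blue places a green chip, and by (iii) this needs an earlier capture by Blue. We will see that Blue captures only after Green is eliminated. Thus Green never captures, and only Blue ever places blue chips.

If Blue has no guard, then Blue never captures. If Green is eliminated and there is no $b$-pile, then Blue never captures again, because Red covers each of Blue's guards at once. So Blue can capture only if, in the given state, Green is in the game and there is no $b$-pile. The first capture then needs both of Blue's guards, one to create a $b$-pile and one to capture it. The first guard stays uncovered only if it gives the move to Green and Green is eliminated. After the capture, Green is eliminated and there is no $b$-pile. Hence Blue captures at most once, and only if every pile of the given state has at most $2W$ chips.

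Each placement by Red that is not a capture gives the move to another player, who places a chip or is eliminated. If Blue captures, then up to that moment Blue and Green place at most $2W$ chips, so Red makes at most $2W+1$ such placements. The captured pile thus has at most $6W+1$ chips. In every case, Blue and Green place at most $8W+1$ chips in the whole play, and Red makes at most $8W+3<9W$ placements that are not captures. A capture never decreases the number of Red's guards. So Red always has a guard, and wins.
\end{proof}

\begin{prop}
\label{prop:red}
If Balancer has a winning strategy, then Red and Green have a joint strategy from $\Gamma$ that makes Red win.
\end{prop}

Call a placement by Blue \emph{regular} if it is
\begin{itemize}
\item a red chip on a $g$-pile, or
\item a red chip on a sealed pile, at a time when there is no $g$-pile and Green still has a guard.
\end{itemize}
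We describe how Green plays while Blue's placements are regular. Then we examine Blue's first irregular placement.

\begin{proof}
Red and Green never donate. While Blue's placements are regular, Blue and Green alternate rounds as in the proof of Proposition~\ref{prop:blue}. Green ignores any red chips donated by Blue, and places the first $m$ guards on sealed heavy piles. These exist since $|B|\ge2m+1$. As long as Blue has unsealed only light piles, Green reads their labels as Spoiler's moves and chooses according to Balancer's winning strategy. Green's last guard goes on an $r$-singleton.

Regular placements leave Blue with two guards, so Blue eventually makes an irregular one. Just before it, both vaults are untouched, there is no $b$-pile, Red has at least $10W$ guards, and all prisoners of Blue and Green are red. Moreover, the hands of Blue and Green, together with any one pile other than a vault, contain at most $W+3m+4\le2W$ chips. There are three kinds of irregular placement.

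\begin{enumerate}
\item Suppose that Blue places a red chip on an $r$-pile. Red captures it, and then captures each vault that is still on the board. Lemma~\ref{lem:outlast} applies.

\item Suppose that Blue places a red chip on a sealed pile. The move goes to Green. If Green has a guard, then there is a $g$-pile, because the placement is irregular. This pile contains a red chip. Green captures it, discarding a green chip, and then discards all prisoners except one red chip. If Green has no guard, then any chip that Green holds is red.

So Green now holds a red chip or has no chip at all. In the first case, Green places the red chip on a vault, and Red captures both vaults. In the second case, Green is eliminated. Lemma~\ref{lem:outlast} applies in both cases.

\item Suppose that Blue places a guard on a pile $\pi$. The move goes to Red or to Green. If that player has a chip, they cover $\pi$. Blue is left with one guard, and Lemma~\ref{lem:outlast} applies.

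Otherwise, Green is eliminated. Blue starts a new round with one guard, and $\pi$ is the only $b$-pile. We consider three sub-cases.
\begin{enumerate}
\item Blue does not capture $\pi$ in this round. When Red gets the move, either Blue has no guard, or no pile other than $\pi$ is a $b$-pile. Red covers $\pi$ if it is still a $b$-pile, and Lemma~\ref{lem:outlast} applies.

\item Blue captures $\pi$, and $\pi$ is not a vault. Right after the capture, there is no $b$-pile and Blue holds at most $2W$ chips. Lemma~\ref{lem:outlast} applies.

\item Blue captures $\pi$, and $\pi$ is a vault. Blue then has at most $N+2$ guards, and no green or yellow chips. The rest of the round consists of red chips on piles other than $r$-piles, followed by one final placement. Afterwards, there is at most one $b$-pile.

If the final placement is not a guard on the other vault, then Red captures that vault, either through this placement or by playing a guard. Red discards a blue chip and has $q\ge R+N\ge n+1$ guards. So Red wins by Proposition~\ref{prop:race-red}.

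Now suppose that the final placement is a guard on the other vault, so that $n\le N+1$. Green placed all $m+1$ guards while Blue's placements were regular. So Blue has unsealed $m+1$ number piles, and has covered with red chips the $m$ heavy piles unsealed by Green. Let $O$ be the set of these $J$ piles. All of them are still $r$-piles. Either more than $m$ of them are heavy, or Blue chose only light piles. In the latter case, the first $2m$ labels add up to $t$ and the last one belongs to $A$, so the sum lies in $[s^-,s^+]$. By Lemma~\ref{lem:window}, both $F_2(O)$ and $F_3(O)$ are at least $M/2\ge6$.

Red captures the piles of $O$ and discards a blue chip from each. Then $q\ge R+\rho(O)$ and $u\ge\eta(O)$. These piles are now empty and at least $E-1$ $r$-singletons remain, so $e\ge E$. Since $n+1-q\le D+2-\rho(O)$, we have
\begin{align*}
2(n+1-q)&\le\eta(O)+4-F_2(O)\le u,\\
3(n+1-q)&\le\eta(O)+E/2+6-F_3(O)\le u+e/2 .
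\end{align*}
So Red wins by Proposition~\ref{prop:race-red}.\qedhere
\end{enumerate}
\end{enumerate}
\end{proof}

\subsection{Reaching the Board}

\begin{prop}
\label{prop:reach}
Let $C$ be the number of chips in $\Gamma$. Then $\Gamma$ can be reached by legal play from the starting position with $k$ piles and $c=6C$ chips per player, with Yellow moving first.
\end{prop}

The players cooperate to eliminate Yellow and to turn most guards into prisoners. After that, they can build any piles they like.

\begin{proof}
Note that $k\ge7$. The play has three phases.
\begin{enumerate}
\item Yellow, Blue, Yellow, Green, Yellow and Red, in this order, each place a guard on an empty pile. On a seventh pile, Yellow, Blue, Green and Red then place guards in this cyclic order, $c-3$ times each. Red's last chip gives the move to Yellow, who is eliminated. Red captures the seventh pile and discards a yellow chip. Red now has $c-1$ guards.

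\item On the emptied pile, Red, Blue and Green place chips of their own colors in this cyclic order, $C$ times each. Here and in the next phase, a player who has no guard receives one by donation just before placing it. Red then adds a green chip. Green captures the pile and discards a green chip. Green now has $C$ guards and $C$ red prisoners, and Red has $5C-1$ guards.

\item On the emptied pile, Green, Blue and Red place chips of their own colors in this cyclic order, $5C-1-R\ge C$ times each.
\end{enumerate}
Now Red has $R$ guards, while Blue and Green have none. The prisoners comprise $C+R$ blue, $C+R-1$ green, $C$ red and $6C-4$ yellow chips. From here on, whoever is active can place a chip of any color, receiving it by donation if necessary, without changing their number of guards. The players empty the seven piles with at most $14$ yellow chips. Then they build the piles of $\Gamma$ chip by chip, ending with an $r$-singleton. Before that last chip is placed, Blue and Green receive their hands in $\Gamma$, and all surplus prisoners are discarded. The player who places it gives the move to Blue.
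\end{proof}

\section{Final Theorem}
\label{sec:final}

\begin{theorem}
\label{thm:main}
Given a game state of SLS with $k$ piles, three remaining players and chips of up to four colors, where $k$ is part of the input, it is PSPACE-complete to decide whether Blue has a winning strategy. The problem is PSPACE-hard even on states that can be reached from a starting position.
\end{theorem}

\begin{proof}
The problem is in PSPACE by Lemma~\ref{lem:length}. By Propositions~\ref{prop:blue} and~\ref{prop:red}, Blue has a winning strategy from $\Gamma$ if and only if Spoiler has one in the instance of \textsc{Balance} from which $\Gamma$ was built. The state $\Gamma$ is computed in polynomial time, and it is reachable by Proposition~\ref{prop:reach}. Hardness follows from Theorem~\ref{thm:balance}.
\end{proof}

The theorem also bears on the question about equilibria raised in~\cite{DCJ}.

\begin{cor}
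Give payoff $1$ to the winner and $0$ to every other player. For the game states of Theorem~\ref{thm:main}, it is PSPACE-complete to decide whether there is a Nash equilibrium in which Blue loses with positive probability. The same holds for subgame-perfect equilibria.
\end{cor}

\begin{proof}
If Blue has a winning strategy, then Blue has payoff $1$ in every Nash equilibrium. Otherwise, apply backward induction to the finite game tree. Whenever Red or Green cannot obtain a win, let them break the tie in favor of an outcome in which Blue loses. This gives a subgame-perfect equilibrium, which is in particular a Nash equilibrium.

Consider a node from which Blue has no winning strategy. If Blue moves there, the same is true of every child. If Red or Green moves there, it is true of some child. By induction, Blue loses in this equilibrium from every such node. So both problems are the complement of the problem in Theorem~\ref{thm:main}.
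\end{proof}

\section{Conclusion}

With two players and two colors, the winner of SLS can be read off the chip counts~\cite{DCJ}. With three players and four colors, the same question is as hard as evaluating a quantified Boolean formula. So, unless $\mathrm{NP}=\mathrm{PSPACE}$, three-player wins do not even have short certificates that can be checked efficiently. This difficulty is separate from bargaining, since it is present when two of the players are fully loyal to each other.

The number of piles has to grow in any such result, unless $\mathrm{P}=\mathrm{PSPACE}$. A pile matters only through its chip counts and the order of its highest chips. For fixed $k$ there are thus polynomially many inequivalent states, and backward induction takes polynomial time.

Our reduction also relies on the number of piles being limited. The absence of empty piles keeps Red out of the first part of the play and forces Blue to unseal number piles. Later, the shortage of usable piles produces the upper end of the interval in Lemma~\ref{lem:window}. We do not know the complexity of three-player endgames when empty piles are always available, as they are in the rules of 1964. The reduction uses the yellow chips as well, and we leave open the complexity of endgames with three players and only their three colors.

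\end{document}
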